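# The Thermodynamic Limit of a Multi-Component Coulomb Gas of Positive Charges on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many species of particles with arbitrary positive real charges, repelling logarithmically on a circle, at any inverse temperature $\beta>0$. We prove that the logarithm of the canonical partition function is an explicit term, plus an extensive term, plus an error $O(\log N)$ that is uniform in the composition. In general the order of this error is optimal. The extensive term is given by a variational formula and is strictly concave in the composition, and the pressure is continuously differentiable in $\beta$ and the chemical potentials. Thus there is no first-order phase transition. At each composition the sequence of species along the circle has a unique limiting law, which has no periodic order.

## 1 Introduction and Summary

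The Dyson gas of identical charges on a circle is one of the few interacting systems whose partition function is known at every temperature [1]. A mixture of different charges raises a question that the Dyson gas does not: the species might separate, or arrange themselves periodically, as the temperature is lowered. For charges $1$ and $2$ at $\beta=1$ this can be examined through an exact solution [2, 3].

Jokela, Järvinen and Keski-Vakkuri [4] treated arbitrary positive integer charges at $\beta=2$, and wrote the canonical partition function as a finite combinatorial sum. They noted that their formula is tied to special temperatures and is practical only for a few multiply charged particles. They asked for results at all temperatures and for many particles, with a view to the thermodynamic limit and phase transitions.

The later Berezin integral formulas [5, 6] also require integrality conditions on the temperature and the charges. A fixed number of heavy particles among many unit charges is governed by Fisher–Hartwig asymptotics; see [7] for $\beta=2$ and [8] for general $\beta$. For heterogeneous Coulomb gases, the macroscopic large deviations and a renormalized energy were studied in [9]. For a single species there is a variational principle for the free energy [10], whose minimizer is unique by displacement convexity [11]. That convexity is lost in a mixture, because particles of different species cannot be moved past one another.

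In this paper we allow any $\beta>0$, any finite set of positive real charges $q_a$, and any numbers $N_a$ of particles. With $N=\sum N_a$ and $Q=\sum q_aN_a$, we prove
$$
\log Z_{\rm C}=\sum_a\Big(\frac{\beta q_a^2}{2}-1\Big)N_a\log Q+S_\beta(N_1,\dots,N_s)+O(\log N).
$$
We then show that the mixture never separates into phases, has no latent heat, and has no periodic ordering of the species. The precise statements are Theorems 1 and 2.

The main step is an estimate for cutting the circle into two insulated intervals. A cut always costs $O(\log N)$. Inside a pure phase it costs less than $\frac13\log N$, whereas the position of an interface carries entropy $\log N$. Hence two phases cannot coexist.

Several of the tools are borrowed. Neumann partition functions and their almost additivity are used for one species in [12]. Our moment bound adapts the loop equation argument of Bourgade, Mody and Pain [13], and the covariance computation follows Johansson [14]. We move particles by a transport map as in [15], but choose it adaptively, like the drift in the Boué–Dupuis formula [16]. The balance of logarithmic energy against entropy is due to Thouless [17]; see [18] for a related uniqueness criterion in symbolic dynamics.

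Our results are restricted to positive charges. We do not obtain a closed form for $S_\beta$ in general, and we do not prove that it is analytic, so transitions of higher order are not excluded.

Section 2 defines the model and states the results. Section 3 derives the expansion of $Z_{\rm C}$ from the cutting estimate, and section 4 proves uniqueness of the phase. Section 5 treats charges $1$ and $2$ and shows that the error term is optimal. The proof of the cutting estimate is postponed to appendices A and B.

## 2 Setup

Fix $\beta>0$ and charges $\mathbf q=(q_1,\dots,q_s)\in(0,\infty)^s$. Let $\mathbf N=(N_1,\dots,N_s)\ne0$ be the particle numbers, and let $e_1,\dots,e_N$ list the charges of all the particles. The canonical partition function is
$$
Z_{\rm C}(\mathbf N)=\frac1{\prod_aN_a!}\int\prod_{i=1}^N\frac{dt_i}{2\pi}\prod_{i<l}\big|e^{\mathrm it_i}-e^{\mathrm it_l}\big|^{\beta e_ie_l}.
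$$
Put $\sigma_a=\beta q_a^2/2-1$, and let $\Sigma$ be the simplex of probability vectors in $\mathbb R^s$. Constants $C$ may depend on $\beta$ and $\mathbf q$, but not on the number or the order of the particles.

**Theorem 1.** *There is a continuous concave function $S_\beta$ on $[0,\infty)^s$, homogeneous of degree one, such that for every $\mathbf N\neq0$*
$$
\big|\log Z_{\rm C}(\mathbf N)-(\boldsymbol\sigma\cdot\mathbf N)\log Q-S_\beta(\mathbf N)\big|\le C\log(N+1).\tag{1}
$$

By Dyson's formula, the unrestricted grand canonical series diverges once a species with $\sigma_a>0$ has positive fugacity. For integer charges we therefore fix the total charge, as in [3, 5], and rescale the fugacities:
$$
\Xi_Q(\beta,\boldsymbol\mu)=\sum_{\mathbf q\cdot\mathbf N=Q}e^{\boldsymbol\mu\cdot\mathbf N}\,Q^{-\boldsymbol\sigma\cdot\mathbf N}Z_{\rm C}(\mathbf N).
$$
For arbitrary positive charges we define the pressure
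$$
p(\beta,\boldsymbol\mu)=\max\{S_\beta(\mathbf x)+\boldsymbol\mu\cdot\mathbf x:\ \mathbf x\ge0,\ \mathbf q\cdot\mathbf x=1\}.
$$

**Theorem 2.** *For every $\beta>0$ and all positive charges the following hold.*

*(a) $S_\beta$ is strictly concave on $\Sigma$. For each $\rho\in\Sigma$, the function $\beta\mapsto S_\beta(\rho)$ is continuously differentiable.*

*(b) The pressure is continuously differentiable on $(0,\infty)\times\mathbb R^s$. If the charges are integers with greatest common divisor $1$, then $\log\Xi_Q=Qp+O(\log Q)$ as $Q\to\infty$ at fixed $\beta,\boldsymbol\mu$.*

*(c) In the canonical ensemble, read off the species around the circle, starting from a uniformly chosen particle. As $N\to\infty$ and $\mathbf N/N\to\rho$, the law of this sequence converges to a law on $\{1,\dots,s\}^{\mathbb Z}$ that depends only on $\beta,\mathbf q,\rho$. The limit is ergodic under every positive power of the shift.*

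## 3 $Z_{\rm C}$ and insulated intervals

We first fix the order of the species. A *word* $w$ is a finite sequence of species. Let $n=|w|$ be its length, $\mathbf N(w)$ its particle numbers, $e_1,\dots,e_n$ its charges and $L=\sum e_i$. We place the particles in this order on a circle or an interval of length $L$. The two Green functions are
$$
G^\circ(x,y)=-\log\Big|2\sin\frac{\pi(x-y)}L\Big|,\qquad
G^{\rm I}(x,y)=-\log\Big|4\sin\frac{\pi(x-y)}{2L}\sin\frac{\pi(x+y)}{2L}\Big|.
$$
The corresponding energies $\mathcal E^\circ$ and $\mathcal E^{\rm I}$ are
$$
\mathcal E=\sum_{i\ne l}e_ie_lG(x_i,x_l)+\sum_ie_i^2\lim_{y\to x_i}\big(G(x_i,y)+\log(2\pi|x_i-y|)\big).
$$
Both kernels have mean zero in each variable. So these are the energies of the neutral measure $\nu=\sum e_i\delta_{x_i}-dx$, with the same infinite self-energy removed. Define
$$
W(w)=\int_{0<x_1<\dots<x_{n-1}<x_n=L}e^{-\beta\mathcal E^\circ/2},\qquad
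F(w)=\log\int_{0<x_1<\dots<x_n<L}e^{-\beta\mathcal E^{\rm I}/2}.
$$
Sorting configurations by their cyclic order gives
$$
Z_{\rm C}(\mathbf N)=\frac QN\,Q^{\boldsymbol\sigma\cdot\mathbf N}\sum_{\mathbf N(w)=\mathbf N}W(w).\tag{2}
$$

For a neutral $\nu$ with square integrable density, expansion in cosines gives
$$
\iint G^{\rm I}\,d\nu\, d\nu=\sup_\varphi\Big\{2\int\varphi(x,0)\,d\nu(x)-\frac1\pi\int_{(0,L)\times(0,\infty)}|\nabla\varphi|^2\Big\}.
$$
The same formula holds for $G^\circ$ with $\varphi$ restricted to be periodic. Hence $\mathcal E^\circ\le\mathcal E^{\rm I}$. Restricting $\varphi$ to two substrips shows that joining two neutral intervals does not raise the energy. Both inequalities pass to point charges by smearing, since the differences of the kernels are continuous at the particles. Therefore
$$
F(uv)\ge F(u)+F(v),\qquad F(w)\le\log W(w)+C.\tag{3}
$$
In the second inequality, the integral over rotations contributes the mean gap between the last and the first particle, which is bounded by Lemma 6(d).

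We need a converse. Given a number $\bar\sigma$ and a sequence $\varepsilon(l)\to0$, call a word *regular* if each of its initial and final segments $y$ satisfies
$$
|(\boldsymbol\sigma-\bar\sigma\mathbf q)\cdot\mathbf N(y)|\le|y|\,\varepsilon(|y|).
$$

**Proposition 3.** *(a) If $\frac12\le|u|/|v|\le2$, then $\log W(uv)\le F(u)+F(v)+C\log|uv|$.*

*(b) Fix $\bar\sigma$ and $\varepsilon(\cdot)$. For all sufficiently large $n$ and all regular words $u,v$ of length $n$,*
$$
\log W(uv)\le F(u)+F(v)+\tfrac23\log n.
$$

The proof is in appendix B. Together with (3), part (a) gives
$$
|\log W(w)-F(w)|\le C\log(|w|+1),\tag{4}
$$
and, for words whose lengths are within a factor of two,
$$
0\le F(uv)-F(u)-F(v)\le C\log|uv|.\tag{5}
$$

In fact (5) holds for all $u,v$. For any word $y$, superadditivity and repeated doubling show that $F_\infty(y)=\lim_j F(y^j)/j$ lies between $F(y)$ and $F(y)+C\log(2|y|)$. Suppose $|u|<|v|/2$ and put $k=\lfloor|v|/|u|\rfloor\ge2$. Since $F_\infty(u^j)=jF_\infty(u)$, we have $F(u^k)-F(u^{k-1})\le F(u)+C\log|uv|$. On the other hand,
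$$
F(u^{k-1})+F(uv)\le F(u^kv)\le F(u^k)+F(v)+C\log|uv|.
$$
This proves (5), the case $|v|<|u|/2$ being symmetric. Grouping $k$ words $y_1,\dots,y_k$ of length at most $l$ dyadically, we also get
$$
0\le F(y_1\cdots y_k)-\sum_jF(y_j)\le Ck\log(l+1).\tag{6}
$$

Let $P$ be a shift invariant law on $\{1,\dots,s\}^{\mathbb Z}$. Write $\rho(P)$ for its letter frequencies and $\mathsf H(P)$ for its entropy rate, and put $\lambda_\beta(P)=\lim n^{-1}\mathbb E_PF(w_1\cdots w_n)$. By (6) the convergence is uniform in $P$, with rate $O(\log n/n)$. So $\lambda_\beta$ is affine and continuous. Define
$$
S_\beta(\rho)=\max\{\mathsf H(P)+\lambda_\beta(P):\rho(P)=\rho\},\qquad\rho\in\Sigma,\tag{7}
$$
and extend it homogeneously. The entropy rate is affine and upper semicontinuous, so the maximum is attained, and $S_\beta$ is concave and upper semicontinuous. A finite concave function on a simplex is lower semicontinuous, so $S_\beta$ is continuous.

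*Proof of Theorem 1.* Let $\Phi(\mathbf N)=\log\sum_{\mathbf N(w)=\mathbf N}e^{F(w)}$. It is superadditive by (3).

The necklace bisection theorem [19] says that a word with particle numbers $2\mathbf N$ can be cut in at most $s$ places so that the pieces form two groups, each with particle numbers $\mathbf N$. Concatenate the two groups into words $w'$ and $w''$. By (5), $F(w)\le F(w')+F(w'')+C\log(N+1)$. Each pair $(w',w'')$ arises from at most $CN^s$ words $w$. Hence
$$
\Phi(2\mathbf N)\le2\Phi(\mathbf N)+C\log(N+1).
$$
Summing over successive doublings, the limit $S_0(\mathbf N)=\lim_k\Phi(k\mathbf N)/k$ satisfies
$$
0\le S_0(\mathbf N)-\Phi(\mathbf N)\le C\log(N+1).\tag{8}
$$

In view of (2) and (4), it remains to show $S_0=S_\beta$. Concatenate independent words with particle numbers $\mathbf N$ and weights proportional to $e^F$, and choose the origin at random. This law gives $\Phi(\mathbf N)\le S_\beta(\mathbf N)$, so $S_0\le S_\beta$.

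Conversely, let $P$ have rational frequencies $\rho$, and let $w$ consist of its first $n$ letters. The Shannon entropy satisfies $H(w)\ge n\mathsf H(P)$. Gibbs' inequality, conditionally on $\mathbf N(w)$, gives
$$
n(\mathsf H+\lambda_\beta)(P)\le H(w)+\mathbb EF(w)+C\log n\le\mathbb E\,S_0(\mathbf N(w))+C'\log n.
$$
The function $S_0$ extends to a homogeneous superadditive function on rational vectors. So $\mathbb ES_0(\mathbf N(w))\le nS_0(\rho)$ by Jensen's inequality; rational weights suffice here, because the weights with a given rational barycentre form a rational polytope. Letting $n\to\infty$ gives $S_\beta\le S_0$. ∎

## 4 Energy–entropy method

Let $\tau$ be the shift. The functionals $\mathsf H$, $\lambda_\beta$ and $\rho$, all taken per letter, are also defined for $\tau^d$-invariant laws. They are unchanged when such a law is averaged over its $d$ shifts.

**Proposition 4.** *For every $\boldsymbol\mu\in\mathbb R^s$ and $d\ge1$, the functional $\mathsf H+\lambda_\beta+\boldsymbol\mu\cdot\rho$ has exactly one maximizer among $\tau^d$-invariant laws.*

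*Proof.* All block lengths below are multiples of $d$. Let $P$ be $\tau^d$-ergodic, and put $F_n=\mathbb E_PF(w_1\cdots w_n)$. We claim that
$$
F_n\ge n\lambda_\beta(P)-\big(\tfrac23+o(1)\big)\log n.\tag{9}
$$
Take $\bar\sigma=\boldsymbol\sigma\cdot\rho(P)/\mathbf q\cdot\rho(P)$. Apply the ergodic theorem in both directions, and then Egorov's theorem. For a suitable $\varepsilon(\cdot)$, both halves of $w_1\cdots w_{2n}$ are then regular with probability as close to $1$ as we wish, uniformly in $n$. Use Proposition 3(b) and (3) on this event, and (5) on its complement. This gives $F_{2n}-2F_n\le(\frac23+o(1))\log n$. Now (9) follows from
$$
n\lambda_\beta(P)-F_n=\sum_{j\ge0}2^{-j-1}\big(F_{2^{j+1}n}-2F_{2^jn}\big).
$$

Add a constant to all the $\mu_a$ so that the maximum of the functional is $0$. The maximizers form a nonempty compact face of the set of $\tau^d$-invariant laws. If there is more than one, there are two distinct ergodic ones, $P_1$ and $P_2$. Suppose this is so.

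Fix $k=3s+4$. Choose independent lengths $\ell=(\ell_1,\dots,\ell_k)$, each uniform on the multiples of $d$ in $[2n,3n)$. Let $w$ be the concatenation of independent blocks of these lengths, drawn alternately from $P_1$ and $P_2$. By (3) and (9),
$$
H(w\mid\ell)+\mathbb E\big[F(w)+\boldsymbol\mu\cdot\mathbf N(w)\big]\ge-k\big(\tfrac23+o(1)\big)\log n.\tag{10}
$$

The lengths can almost be read off from $w$. Choose a function $\phi$ of finitely many letters with $\mathbb E_{P_1}\phi>0>\mathbb E_{P_2}\phi$. For odd $j<k$ put $t=\ell_1+\dots+\ell_{j-1}$, and let $\hat\ell_j$ be an allowed length $l$ maximizing
$$
\sum_{0\le i<l,\ d\mid i}\phi(\tau^{t+i}w).
$$
For even $j$, minimize instead. For large $n$ these sums involve only blocks $j$ and $j+1$. By the ergodic theorem, they move away linearly from their value at $l=\ell_j$, on both sides. So $\hat\ell_j-\ell_j$ is tight, uniformly in $n$. It takes $O(n)$ values, so its entropy is $o(\log n)$. The last length is determined by the others and $|w|$. By the chain rule, $H(\ell\mid w)=o(\log n)$.

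Since $H(\ell)=k\log n+O(1)$ and $H(w)=H(w\mid\ell)+H(\ell)-H(\ell\mid w)$, inequality (10) yields
$$
H(w)+\mathbb E\big[F(w)+\boldsymbol\mu\cdot\mathbf N(w)\big]\ge\big(\tfrac k3-o(1)\big)\log n.
$$
On the other hand, $\Phi(\mathbf N)+\boldsymbol\mu\cdot\mathbf N\le0$ for every $\mathbf N$, by (8). So Gibbs' inequality bounds the left side by $s\log(3kn+1)$. This is a contradiction for large $n$. ∎

*Proof of Theorem 2.* Let $\rho\in\Sigma$. Discard the species absent from $\rho$, so that $\rho$ is an interior point and $S_\beta$ has a supporting hyperplane there. Every maximizer in (7), at every point where this hyperplane touches $S_\beta$, maximizes the same functional of Proposition 4.

Hence the hyperplane touches only at $\rho$, which proves strict concavity. Also, the maximizer $P_\rho$ in (7) is unique. Being the only $\tau^d$-invariant maximizer, it is an extreme point, and so it is $\tau^d$-ergodic for every $d$.

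Next we vary $\beta$. The energy $\mathcal E^\circ$ is convex on the ordered simplex. If $X$ has a log-concave density $f$ on $\mathbb R^m$, then $\operatorname{Var}\log f(X)\le m$ [20]. Therefore
$$
0\le\partial_\beta^2\log W(w)\le|w|/\beta^2.
$$
By (4), $\lambda_\beta(P)$ is differentiable in $\beta$, and its derivative is locally Lipschitz, uniformly in $P$. The difference quotients are continuous in $P$, so $\partial_\beta\lambda_\beta(P)$ is jointly continuous.

We use an elementary envelope principle. Let $a(P)$ be upper semicontinuous on a compact set, and let $b(\theta,P)$ and $\nabla_\theta b$ be continuous. If $a+b(\theta,\cdot)$ has a unique maximizer $P_\theta$ for each $\theta$, then $P_\theta$ is continuous in $\theta$, and the maximum is $C^1$ with gradient $\nabla_\theta b(\theta,P_\theta)$. Applied to (7), this completes (a). It also applies to
$$
p=\max_P\frac{\mathsf H(P)+\lambda_\beta(P)+\boldsymbol\mu\cdot\rho(P)}{\mathbf q\cdot\rho(P)},
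$$
whose maximizer is unique by Proposition 4 with $\boldsymbol\mu-p\mathbf q$ in place of $\boldsymbol\mu$.

The upper bound on $\Xi_Q$ follows from (1), since the sum has polynomially many terms. For the lower bound, let $\mathbf x$ attain $p$. Every large integer is a nonnegative integer combination of the charges. So there is an $\mathbf N\ge(Q-C)\mathbf x$ with $\mathbf q\cdot\mathbf N=Q$. Superadditivity of $S_\beta$ gives
$$
S_\beta(\mathbf N)+\boldsymbol\mu\cdot\mathbf N\ge Qp-O(1),\tag{11}
$$
and (b) follows.

In (c), the word $w$ has law proportional to $W(w)$ on $\{\mathbf N(w)=\mathbf N\}$, and its periodic extension is shift invariant. By (4) and (8), $N^{-1}[H(w)+\mathbb E\log W(w)]\to S_\beta(\rho)$. Cut $w$ into blocks of length $l$ and use (6). Every limit point $P$ then satisfies
$$
l\,S_\beta(\rho)\le H_P(w_1\cdots w_l)+\mathbb E_PF(w_1\cdots w_l)+C\log(l+1).
$$
Letting $l\to\infty$ shows that $P$ is a maximizer in (7), so $P=P_\rho$. ∎

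## 5 An example

Take $\mathbf q=(1,2)$. At the temperature $\beta=2$ of [4], Theorem 1 reads
$$
Z_{\rm C}(N_1,N_2)=(N_1+2N_2)^{3N_2}\,e^{S_2(N_1,N_2)+O(\log N)},
$$
however large the fraction of double charges.

At $\beta=1$ we can test the error term. For even $Q$, Theorem 1.1 of [3] becomes, in our normalization,
$$
\sum_{N_1+2N_2=Q}z^{N_1}Z_{\rm C}(N_1,N_2)=\prod_{j=1}^{Q/2}\Big(2j-1+\frac{2z^2}{\pi(2j-1)}\Big).
$$
Here $\boldsymbol\sigma=(-\frac12,1)$, so $\Xi_Q(1,0)=\prod_j\big(t_j+\frac2{\pi t_j}\big)$ with $t_j=(2j-1)/Q$. Stirling's formula and the midpoint rule give
$$
\log\Xi_Q(1,0)=Qp(1,0)+O(1),\qquad p(1,0)=\frac12\int_0^1\log\Big(t+\frac2{\pi t}\Big)dt.
$$
The product also shows that $N_1/2$ is a sum of independent Bernoulli variables, with total variance of order $Q$. So no term of $\Xi_Q$ exceeds $CQ^{-1/2}\Xi_Q$. For the $\mathbf N$ of (11), the difference in (1) is therefore at most $-\frac12\log Q+O(1)$. Thus the error in Theorem 1 cannot in general be replaced by $o(\log N)$.

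## A Charge fluctuations for a fixed word

Fix a word of length $n\ge2$. Expectations and the norms $\|\cdot\|_p$ refer to the probability density $e^{-\beta\mathcal E^\circ/2}/W$. Constants may now depend on $p$. Extend the configuration periodically, so that $x_0=0$ and $x_{i+n}=x_i+L$. Put
$$
c(z)=\frac\pi L\cot\frac{\pi z}L,\qquad\kappa(z)=\kappa_L(z)=-c'(z)=\sum_{j\in\mathbb Z}\frac1{(z+jL)^2},
$$
$$
m(z)=\int c(z-x)\,d\nu(x)=\sum_{i=1}^ne_ic(z-x_i)+\mathrm i\pi,\qquad\operatorname{Im}z>0.
$$

The density vanishes on the boundary of the simplex and has an integrable gradient. For a Lipschitz vector field $X=(X_1,\dots,X_{n-1})$, with $X_n=0$, and a Lipschitz function $\Psi$, integration by parts gives
$$
\mathbb E[D(X)\Psi+X\cdot\nabla\Psi]=0,\qquad D(X)=\operatorname{div}X+\beta\sum_{i<l}e_ie_l(X_i-X_l)c(x_i-x_l).\tag{12}
$$
Take $X_i=c(z-x_i)-c(z)$. The identity
$$
[c(z-x)-c(z-y)]\,c(x-y)=c(z-x)c(z-y)+\pi^2/L^2
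$$
gives
$$
D(X)=\frac\beta2\,m(m-2\pi\mathrm i)-\sum_{i=1}^n\sigma_{w_i}\kappa(z-x_i)-\kappa(z).\tag{13}
$$

**Lemma 5.** *For all $p<\infty$ and $\operatorname{Im}z>0$, $\|m(z)\|_p\le C/\operatorname{Im}z$.*

*Proof.* Let $\eta=\operatorname{Im}z$ and $M=m-\mathrm i\pi$. Since $\operatorname{Im}M<0$,
$$
|m|\le|m-2\pi\mathrm i|,\qquad\sum_ie_i|\kappa(z-x_i)|\le\frac{|\operatorname{Im}M|}\eta\le\frac{|m-2\pi\mathrm i|}\eta.
$$
Also $|X_i|\le\int_0^L|\kappa(z-x)|\,dx\le\pi/\eta$. So both $X\cdot\nabla m$ and $X\cdot\nabla\bar m$ are bounded by $\pi|m-2\pi\mathrm i|/\eta^2$. For an integer $p\ge1$, put $\Psi=|m|^{2p-2}\bar m/(m-2\pi\mathrm i)$ in (12). This gives
$$
\mathbb E|\eta m|^{2p}\le C\,\mathbb E|\eta m|^{2p-1}+C\,\mathbb E|\eta m|^{2p-2},
$$
and Hölder's inequality finishes the proof. ∎

Let $\gamma_0=0$ and $\gamma_i-\gamma_{i-1}=e_i$. The *height function* is $h(x)=\gamma_i-x$ on $[x_i,x_{i+1})$. It is periodic, with $dh=\nu$ and $h(0)=0$. Write $h_I$ for its average over an interval $I$.

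**Lemma 6.** *Let $p<\infty$.*

*(a) The number of particles in any unit interval has $L^p$ norm at most $C$.*

*(b) $\|h_I-h_J\|_p\le C\big(1+\log(|J|/|I|)\big)$ for intervals $I\subset J$.*

*(c) $\|\sup_{[y,y+1]}|h|\|_p\le C\log(2+|y|)$.*

*(d) $\mathbb Ex_1\le C$. If $\delta\le\frac12$ and $L\ge4$, then $\mathbb P(x_1<\delta)\le C\delta\log L$.*

*Proof.* The number of particles in $[y,y+1]$ is at most $C|\operatorname{Im}M(y+\mathrm i)|$, which gives (a).

The function $\mathcal H(z)=\frac{\mathrm i}\pi\int_0^Lc(z-x)h(x)\,dx$ has real part $h$ on the real axis, and $\mathcal H'=\mathrm im/\pi$. For $I=[a,b]$ put $z_I=\frac{a+b}2+\mathrm i|I|$. Cauchy's theorem and an integration by parts along straight segments give
$$
h_I=\operatorname{Re}\Big[\mathcal H(z_I)-\frac1{|I|}\int_a^{z_I}(\zeta-a)\mathcal H'\,d\zeta-\frac1{|I|}\int_{z_I}^b(\zeta-b)\mathcal H'\,d\zeta\Big].\tag{14}
$$
By Lemma 5 the last two terms are bounded in $L^p$, and $\|\mathcal H(z_I)-\mathcal H(z_J)\|_p$ is at most $C$ times the hyperbolic distance between the two points. This proves (b).

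Part (c) follows from (a), (b) and $h(0)=0$. Since $h(y)=-y$ on $[0,x_1)$, part (c) and Chebyshev's inequality give $\mathbb Ex_1\le C$.

Finally, let $f$ rise linearly from $0$ to $\delta$ on $[0,\delta]$, fall linearly to $0$ on $[\delta,1]$, and vanish on the rest of the circle. Take $X_i=f(x_i)$. A pair term in $D(X)$ vanishes unless one of the two particles lies in $[0,1]$. It is always at least $-C\delta/(1+\operatorname{dist}(x_i,x_l))$. The divergence is at least $\mathbf 1_{\{x_1<\delta\}}$ minus $2\delta$ times the number of particles in $[0,1]$. Now use $\mathbb ED(X)=0$ and (a). ∎

For regular words the second moments have universal limits.

**Lemma 7.** *Fix $\bar\sigma$ and $\varepsilon(\cdot)$. Consider words $uv$ with $u,v$ regular and of equal length, and scales $r$ with $r\to\infty$ and $r/L\to0$. Let $\alpha$ be a fixed signed measure on $(0,\infty)$ of total mass zero, with $\int(1+|\log y|)\,|\alpha|(dy)<\infty$. Then*
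$$
\mathbb E\Big(\int h_{[-yr,yr]}\,\alpha(dy)\Big)^2\longrightarrow\frac1{4\pi^2\beta}\int_{\mathbb R}\frac{|\psi(\xi)|^2\,d\xi}{\xi\tanh(\pi\xi/2)},\qquad\psi(\xi)=\int\frac{y^{\mathrm i\xi}}{1+\mathrm i\xi}\,\alpha(dy).\tag{15}
$$

We call $\psi$ the *symbol*. It is the value of the linear functional, at $r=1$, on the function $|x|^{\mathrm i\xi}$.

*Proof.* We have $\gamma_i-x_i=h(x_i)$. So Lemma 6 and regularity give the vague limits, in probability,
$$
\frac1r\sum_{i\in\mathbb Z}e_i\delta_{x_i/r}\to dx,\qquad\frac1r\sum_{i\in\mathbb Z}\sigma_{w_i}\delta_{x_i/r}\to\bar\sigma\,dx.
$$
By Lemma 6(a), these limits hold in $L^2$ for continuous test functions that are $O(x^{-2})$ at infinity. Since $\int(\zeta-x)^{-2}dx=0$, it follows that $r\sum_{i=1}^n\sigma_{w_i}\kappa(r\zeta-x_i)\to0$ in $L^2$ for fixed $\zeta$ in the upper half plane.

Apply (12) and (13) with $z=r\zeta$, and with $\Psi=\overline{m(r\zeta')}$ or $\Psi=m(r\zeta')$. Multiply by $r^2$. The terms $m^2\Psi$ and $\kappa(z)\Psi$ contribute $O(1/r)$ by Lemma 5. For the first choice of $\Psi$,
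$$
r^2\,\mathbb E[X\cdot\nabla\Psi]\to\int\Big(\frac1{\zeta-x}-\frac1\zeta\Big)\frac{dx}{(\bar\zeta'-x)^2}=-\frac{2\pi\mathrm i}{(\zeta-\bar\zeta')^2}.
$$
For the second choice the limit is $0$. Hence
$$
r^2\,\mathbb E\,m(r\zeta)\overline{m(r\zeta')}\to-\frac2{\beta(\zeta-\bar\zeta')^2},\qquad r^2\,\mathbb E\,m(r\zeta)m(r\zeta')\to0.
$$

Now $rm(r\zeta)=-\int(\zeta-x)^{-2}h(rx)\,dx$. The limits above are the values, on these test functions, of the bilinear form
$$
\langle\varphi,\varphi'\rangle=-\frac1{\pi^2\beta}\iint\log|x-y|\,\varphi(x)\varphi'(y)\,dx\,dy.
$$
Write the functional in (15) as $\int\varphi(x)h(rx)\,dx$. By (14), it equals $\operatorname{Re}\int rm(r\zeta)\,\varpi(d\zeta)$ for a fixed measure $\varpi$ with $\int|\varpi|(d\zeta)/\operatorname{Im}\zeta<\infty$. This superposition converges absolutely in $L^2$, uniformly in the word, and also in the norm of the form. By dominated convergence the second moment tends to $\langle\varphi,\varphi\rangle$.

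The function $\varphi$ is even and has integral zero. In the variable $t=\log|x|$, the kernel $-\log|x-y|$ therefore acts as convolution with $-\frac12\big(|t|+\log(1-e^{-2|t|})\big)$. The Fourier transform of this kernel is $\frac\pi{2\xi}\coth\frac{\pi\xi}2$, which gives (15). ∎

## B The cost of cutting the circle

We prove Proposition 3. Here $n=|uv|$ and $k=|u|$, and we may assume that $n$ is large. The cuts will be made at the points $\gamma_j$, $j\in\{0,k\}$. Put
$$
R=\tfrac1{10}\min(\gamma_k,L-\gamma_k),\qquad r_0=\log n,\qquad\delta=(\log n)^{-2}.
$$
Note that $R$ and $L$ are of order $n$. Let $h_j(y)=h(x_j+y)-h(x_j)$. By rotation, $h_k$ is the height function of the word $vu$, so appendix A applies to both $h_0$ and $h_k$. The symbols $O_P$ and $o_P$ denote bounds in probability, uniform over the words considered.

### B.1 The displacement field

Choose an even smooth probability density $g$, compactly supported in $(-1,1)$, such that
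$$
\theta:=2\int_0^1yg(y)^2dy+\frac2{3\pi^2}\Big(\int g(y)\big|\log|y|\big|\,dy\Big)^2<\frac13.\tag{16}
$$
This is possible because the uniform density gives $\frac14+\frac2{3\pi^2}<0.318$.

Let $A_j(r)=\int g(y)h_j(ry)\,dy$. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define smooth even periodic functions by
$$
f_j(\pm r)=\omega(r/r_0)\Big[\big(1-\omega(2r/R)\big)A_j(r)+\omega(2r/R)A_j(R/2)\Big],\qquad0\le r\le L/2.
$$
Thus $f_j=0$ on $[-r_0,r_0]$, and $f_j$ equals the constant $f_j^\infty=A_j(R/2)$ for $R\le|y|\le L/2$. The field is *adapted*: for some fixed $\vartheta<1$, the value $f_j(y)$ depends only on the positions, relative to $x_j$, of the particles within distance $\vartheta\min(|y|,R)$ of $x_j$.

The quantities $A_j(r)$ and $rA_j'(r)$ are mixtures of the averages $(h_j)_{[-yr,yr]}$, with total mass $1$ and $0$ respectively. So Lemma 6 gives
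$$
\|rf_j'(r)\|_p\le\begin{cases}C\log r_0,&r\le2r_0,\\ C,&2r_0<r\le L/2,\end{cases}\qquad\Big\|\frac1L\int_0^L|f_j-f_j^\infty|\Big\|_p\le C,\tag{17}
$$
$$
\Big\|\int_{-y}^y(h_j-f_j)\Big\|_2\le Cy+Cr_0\log r_0\qquad(0\le y\le R).\tag{18}
$$
Both $f_0^\infty$ and $h(x_k)+f_k^\infty$ differ from $h_{[0,L]}$ by $O(1)$ in $L^p$. Hence
$$
\Delta:=h(x_k)+f_k^\infty-f_0^\infty=O_P(1).
$$

Let $B=\max_j\sup_y|h_j(y)|(r_0+|y|)^{-1/10}$. Summing the $p$-th powers in Lemma 6(c), with $p>10$, shows that every moment of $B$ tends to $0$. Moreover
$$
|f_j^{(l)}(y)|\le CB\,(r_0+|y|)^{1/10-l}\qquad(l=0,1,2,\ |y|\le L/2).\tag{19}
$$

### B.2 The main term

We will see that the cost of the two cuts is essentially
$$
T=\frac\beta2\sum_{j\in\{0,k\}}\Big[\mathcal Q_0(f_j)+\int_{r_0}^\infty Y_j(r)^2\frac{dr}r\Big]\ge0,
$$
where
$$
\mathcal Q_0(f)=\frac12\iint(f(x)-f(y))^2\kappa(x-y)\,dx\,dy=\iint G^\circ f'f',\qquad
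Y_j(r)=\frac1r\int_{-R}^Re^{-|y|/r}(h_j-f_j)\,dy.
$$
We claim that
$$
\mathbb ET\le C\log n\ \text{ in case (a)},\qquad\mathbb ET\le(2\theta+o(1))\log n\ \text{ in case (b)}.\tag{20}
$$

Put $a_j(t)=e^tf_j'(e^t)\mathbf 1_{\{e^t\le R\}}$. For $0<r,r'\le R$,
$$
G^\circ(r,r')-G^\circ(r,-r')=\log\frac{r+r'}{|r-r'|}+O(rr'/L^2).
$$
Since $f_j'$ is odd, (17) gives
$$
\mathbb E\mathcal Q_0(f_j)=\iint2\log\coth\frac{|t-t'|}2\;\mathbb E[a_j(t)a_j(t')]\,dt\,dt'+O(1).\tag{21}
$$
This kernel is integrable, with Fourier transform $2\pi\tanh(\pi\xi/2)/\xi$. Integration by parts and (18) give
$$
\|Y_j(r)\|_2\le C\min(1,R/r)+Cr_0\log r_0/r.
$$
Together with (17), these prove the first claim. They also show that the scales $r=e^t$ outside $[r_0^2,R/r_0]$ contribute $o(\log n)$.

Inside this range the cutoffs can be dropped with an error $o(1)$ per unit of $\log r$. In case (b), Lemma 7 then applies. It does so uniformly in $r$, because it holds along every sequence. Let $\tilde g(\xi)=\int g(y)|y|^{\mathrm i\xi}dy$.

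The symbol of $a_j$ is $\mathrm i\xi\tilde g$. By polarization and dominated convergence in (21), the term $\frac\beta2\mathbb E\mathcal Q_0(f_j)$ contributes, per unit of $\log r$, an amount tending to
$$
\frac1{4\pi}\int|\tilde g|^2d\xi=2\int_0^1yg^2\,dy.
$$

The symbol of $Y_j$ is $2\Gamma(1+\mathrm i\xi)(1-\tilde g)$. Since $|\Gamma(1+\mathrm i\xi)|^2=\pi\xi/\sinh\pi\xi$,
$$
\frac\beta2\mathbb EY_j(r)^2\to\frac1{4\pi}\int\frac{|1-\tilde g(\xi)|^2}{\sinh^2(\pi\xi/2)}\,d\xi.
$$
We have $|1-\tilde g|\le|\xi|\int g\,\big|\log|y|\big|\,dy$ and $\int\xi^2\sinh^{-2}(\pi\xi/2)\,d\xi=8/(3\pi)$. So this limit is at most the second term of (16), and (20) follows.

### B.3 The change of variables

Let $\mathcal G$ be the event that $B\le1$, $|\Delta|\le\log\log n$, and $x_{j+1}-x_j>4\delta$ for both $j$. By B.1 and Lemma 6(d), its probability tends to $1$. On $\mathcal G$ we have $|x_k-\gamma_k|\le Cn^{1/10}$. For $b\in\delta\mathbb Z$, let $\mathcal G_b=\mathcal G\cap\{b\le\Delta<b+\delta\}$.

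Let $\chi$ be a smooth periodic function, equal to $1$ within $3R$ of $\gamma_k$ and to $0$ beyond $4R$, with $|\chi'|\le C/R$. For $t\in(\delta,2\delta)$ and a configuration in $\mathcal G_b$, put
$$
V(x)=-t+f_0(x)+f_k(x-x_k)-f_k^\infty+b\chi(x),\qquad\tilde x_i=x_i+V(x_i).
$$
By (19), $\|V'\|_\infty=o(1)$, so the order of the particles is preserved. For $|y|\le2R$,
$$
x_j+y+V(x_j+y)=\gamma_j+y+f_j(y)-t_j,\tag{22}
$$
where $t_0=t$ and $t_k=t+\Delta-b$ both lie in $(\delta,3\delta)$. Consequently $\tilde x_j<\gamma_j-\delta$ and $\tilde x_{j+1}>\gamma_j+\delta$. The new configuration has the word $u$ in $(0,\gamma_k)$ and the word $v$ in $(\gamma_k,L)$.

For fixed $b$, the map $(t,x_1,\dots,x_{n-1})\mapsto(\tilde x_1,\dots,\tilde x_n)$ is injective. Indeed, $t=L-\tilde x_n$. If $f_j$ is known on $[-r,r]$ with $r\le R$, then (22) recovers from the differences $\tilde x_i-\tilde x_j$ the relative positions of all particles within distance $r$ of $x_j$. This determines $f_j$ on $[-r/\vartheta,r/\vartheta]$. Starting from $r=r_0$, we recover both $f_j$, then $x_k$, and then $V$.

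The Jacobian is $J=\prod_i(1+V'(x_i))$. To see this, order the coordinates as follows: first $t$; then the positions relative to $x_j$ of the other particles within $2R$ of $x_j$, by increasing distance; then $x_k$; then the remaining particles. By adaptedness the derivative is triangular.

Let $\Lambda=\log J-\frac\beta2\big(\mathcal E^\circ(\tilde x)-\mathcal E^\circ(x)\big)$. Let $K$ be the sum of the two interval energies of $\tilde x$, minus $\mathcal E^\circ(\tilde x)$. For every $b$ we have shown that
$$
e^{F(u)+F(v)}\ge W(uv)\int_\delta^{2\delta}\mathbb E\big[\mathbf 1_{\mathcal G_b}\,e^{\Lambda-\beta K/2}\big]\,dt.\tag{23}
$$
The error bounds below are uniform in $t$ and $b$.

### B.4 The cost of moving the particles

For a periodic function $f$, put
$$
\mathcal Q(f)=\frac12\sum_{i,l}e_ie_l(f(x_i)-f(x_l))^2\kappa(x_i-x_l),
$$
with the diagonal terms defined by continuity, and
$$
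D(f)=\sum_if'(x_i)+\beta\sum_{i<l}e_ie_l(f(x_i)-f(x_l))c(x_i-x_l).
$$
For $f_k$, positions are measured from $x_k$. Taylor's formula gives
$$
\Lambda\ge D(V)-\sum_iV'(x_i)^2-(1+o(1))\frac\beta2\mathcal Q(V).\tag{24}
$$

Let $\Theta(x,y)=(f_j(x)-f_j(y))^2\kappa(x-y)$. For $|x|,|y|\le L/2$, (19) implies
$$
|\partial_x\Theta|\le CB^2(r_0+|x|)^{-9/10}(r_0+|x|+|y|)^{-19/10}.
$$
Integration by parts gives
$$
\mathcal Q(f_j)-\mathcal Q_0(f_j)=-\frac12\iint\partial_x\Theta\;h_j(x)\,dx\,\big(2dy+dh_j(y)\big).
$$
The last measure is positive, and gives mass at most $C(1+B)r$ to $[-r,r]$ for $r\ge r_0$. So for every configuration
$$
|\mathcal Q(f_j)-\mathcal Q_0(f_j)|+\sum_if_j'(x_i-x_j)^2\le C(1+B)^4.\tag{25}
$$

On $\mathcal G$, the two functions $f_j(\cdot-x_j)-f_j^\infty$ have supports at distance at least $R$ from each other. Their cross term in $\mathcal Q$ is therefore at most
$$
CL^{-2}\prod_j\sum_ie_i|f_j(x_i-x_j)-f_j^\infty|.
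$$
Each sum differs from the corresponding integral by $O(n^{1/5})$, so the cross term is $O_P(1)$ by (17). Also $\mathcal Q(\chi)\le C$ and $|b|\le1+\log\log n$. By Cauchy–Schwarz and (20),
$$
\mathcal Q(V)=\sum_j\mathcal Q_0(f_j)+o_P(\log n).
$$

For the linear term, take $\Psi=D(X)$ in (12), and use $\mathbb ED\big((X\cdot\nabla)X\big)=0$. For smooth $X$ this gives
$$
\mathbb ED(X)^2=\mathbb E\Big[\beta\sum_{i<l}e_ie_l(X_i-X_l)^2\kappa(x_i-x_l)+\operatorname{tr}\big((\nabla X)^2\big)\Big].
$$
Apply this to $X_i=f(x_i)$ with $f=\chi$ or $f=f_j$, using the word $vu$ when $j=k$. These fields are smooth on the whole simplex. By adaptedness $\nabla X$ is triangular with diagonal entries $f'(x_i)$. So $D(X)=D(f)$ and
$$
\mathbb ED(f)^2\le\mathbb E\Big[\beta\mathcal Q(f)+\sum_if'(x_i)^2\Big].
$$
This is $O(1)$ for $\chi$, and $O(\log n)$ for $f_j$ by (20) and (25). Hence $D(V)=O_P(\sqrt{\log n})$, and (24) becomes
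$$
\Lambda\ge-\frac\beta2\sum_j\mathcal Q_0(f_j)-o_P(\log n).\tag{26}
$$

### B.5 The cost of insulating the intervals

Let $\tilde h(x)=\gamma_i-x$ on $[\tilde x_i,\tilde x_{i+1})$. Then $\tilde h(x+V(x))=h(x)-V(x)$, and $\tilde h(\gamma_j+y)=-y$ for $|y|\le\delta$.

The self-energies cancel in $K$, and $\tilde h$ vanishes linearly at the cuts. So we may integrate by parts on each interval to get
$$
K=\iint\Omega(x,y)\tilde h(x)\tilde h(y)\,dx\,dy.
$$
If $x$ and $y$ lie in different intervals, then $\Omega=\kappa_L(x-y)$. If they lie in the same interval, of length $\ell$, and are measured from its left end, then
$$
\Omega=\kappa_L(x-y)-\kappa_{2\ell}(x-y)+\kappa_{2\ell}(x+y).
$$
Thus, with distances taken on the circle,
$$
\Omega=\sum_j\frac{\mathbf 1\{|x-\gamma_j|<R,\ |y-\gamma_j|<R\}}{(|x-\gamma_j|+|y-\gamma_j|)^2}+\Omega_1.
$$
The points $\gamma_j$ and $\gamma_j\pm R$ divide the circle into six arcs. On each product of two arcs, $\Omega_1$ is smooth, and its derivatives of order $l\le2$ are $O(L^{-2-l})$.

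By another integration by parts, $\Omega_1$ contributes at most $CU^2$. Here $U$ is the average of $|L^{-1}\int_0^x\tilde h|$ over $x\in[0,L]$, plus its values at the ends of the arcs. On $\mathcal G$ we have $\int_0^x\tilde h=\int_0^x(h-V)+O(n^{1/5})$, and
$$
h-V=(h-h_{[0,L]})+(h_{[0,L]}-f_0^\infty)-\sum_j\big(f_j(\cdot-x_j)-f_j^\infty\big)+t-b\chi.
$$
Lemma 6(b) and (17) give $U=O_P(\log\log n)$.

Since $a^{-2}=\int_0^\infty r^{-3}e^{-a/r}dr$, the singular term at $\gamma_j$ contributes
$$
\int_0^\infty\tilde Y_j(r)^2\frac{dr}r,\qquad\tilde Y_j(r)=\frac1r\int_{-R}^Re^{-|y|/r}\,\tilde h(\gamma_j+y)\,dy.
$$
For $r\le r_0$ we have $|\tilde Y_j|\le Cr_0^{1/10}\min(1,r/\delta)$, so these scales contribute $o(\log n)$. For larger $r$ we use (22), which gives
$$
\tilde h\big(\gamma_j+y+f_j(y)-t_j\big)=h_j(y)-f_j(y)+t_j.
$$
By (19), the primitives of $\tilde h(\gamma_j+\cdot)$ and of $h_j-f_j$ that vanish at $0$ differ on $[-R,R]$ by at most $C(r_0+|y|)^{1/5}+3\delta|y|$. Hence
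$$
|\tilde Y_j(r)-Y_j(r)|\le Cr^{-4/5}+C\delta\min(1,R/r)\qquad(r\ge r_0).
$$
This difference is $o(1)$ in $L^2([r_0,\infty),dr/r)$. Therefore
$$
K\le\sum_j\int_{r_0}^\infty Y_j(r)^2\frac{dr}r+o_P(\log n).\tag{27}
$$

### B.6 Conclusion

By (26) and (27), $\Lambda-\beta K/2\ge-T-o_P(\log n)$ on $\mathcal G$. Fix $\epsilon>0$. By Markov's inequality, $T\le(1+\epsilon)\mathbb ET$ with probability at least $\epsilon/(1+\epsilon)$. So for large $n$ there is a subset of $\mathcal G$, of probability bounded below, on which
$$
\Lambda-\beta K/2\ge-(1+\epsilon)\mathbb ET-\epsilon\log n\qquad\text{for all }t\in(\delta,2\delta).
$$
Only $O(\delta^{-1}\log\log n)$ of the events $\mathcal G_b$ are nonempty. We apply (23) to the one that carries the largest share of this subset. For large $n$ this gives
$$
\log W(uv)-F(u)-F(v)\le(1+\epsilon)\mathbb ET+2\epsilon\log n.
$$
By (20), this proves part (a). Since $2\theta<\frac23$, taking $\epsilon$ small proves part (b). ∎
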